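# Min-Cost Balanced Circulations without Shrinking

Claude

*Autonomous unpublished manuscript*

Fremuth-Paeger and Jungnickel showed how to find a min-cost balanced circulation, for integer capacities and real costs, by one ordinary min-cost flow computation and $O(n)$ primal-dual iterations of $O(nm)$ time each. We give a short, self-contained proof of this bound. The iteration is replaced by a variant of Dijkstra's method which stores one shortest valid path per node. It has no dual variables for odd cuts, and it neither shrinks nor expands anything. Time is measured in arithmetic operations, and ties are broken by integers with $O(m)$ bits.

**Keywords:** capacitated matching problems; balanced network flows; shortest valid paths; strongly polynomial algorithms

## 1. PRELIMINARIES

In this paper, we reprove the main result of Fremuth-Paeger and Jungnickel [7, Theorem 38.1]: On a network with $n$ nodes and $m$ arcs, a min-cost balanced circulation can be found in $O(\mu(n,m)+n\rho(n,m))$ time. Here, $\mu(n,m)$ is the time for finding an ordinary integral min-cost circulation, and $\rho(n,m)=O(nm)$ is the time for one iteration [7, Theorem 37.4]. As usual for strongly polynomial algorithms with real data, an addition or a comparison counts as one step, whatever the size of the numbers.

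The proof in [7] rests on a polyhedral description, a search for blossoms, shrinking families, dual updates and a path expansion procedure. The other combinatorial approaches known to us [1, 8, 14] also end in the primal-dual algorithm of Edmonds [5] or in an extension of it. We keep the start-up of [7], which goes back to Anstee [1], and replace everything after it. Nothing from matching theory is assumed.

A **balanced flow network** $N$ is a digraph whose nodes and arcs come in complementary pairs. The complement of an arc $a=uv$ is another arc $a'=v'u'$, with the same integer bounds $lcap(a)\le ucap(a)$ and the same cost $c(a)$. We assume that no node is isolated, so that $n\le 2m$.

The word *arc* will include the backward arcs $\bar a=vu$, of cost $-c(a)$. The four arcs $a,a',\bar a,\bar a'$ form an **edge**. Symmetric functions on the arcs are written as vectors $X$ indexed by the edges, with $X(a')=X(a)$ and $X(\bar a)=-X(a)$. The cost $c(X)$ counts every edge once, and so is half of the usual objective. The **excess** $\partial X$ is inflow minus outflow.

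A **pseudoflow** is an integral vector within the bounds, and a **balanced circulation** is a pseudoflow with excess zero. An integral vector which lies coordinatewise between two pseudoflows is again a pseudoflow.

Let $\chi^a=\chi^{a'}$ be the vector which sends one unit along $a$ and $a'$. For a walk $p$, let $\chi^p$ be the sum of the vectors of its arcs. The complementary walk $p'$ has the same vector. If $p$ leads from $u$ to $v$, then

$$\partial\chi^p=\delta_v-\delta_u,\qquad\text{where }\delta_v:=\mathbf 1_v-\mathbf 1_{v'}=-\delta_{v'}.$$

A **path** is a walk without repeated nodes, and $p[u,v]$ is its segment from $u$ to $v$. A walk $p$ **conforms** to $X$ if, for every arc $a$ of $p$, the arcs $a$ and $a'$ together occur at most $X(a)$ times on $p$.

**Lemma 1.1.** *If $X$ is integral and $\partial X=\delta_v-\delta_u$, then some $uv$-path conforms to $X$. It can be found in $O(n+\|X\|_1)$ time.*

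**Proof.** If $u\ne v$, the excess at $u$ is negative, so there is an arc $a=uw$ with $X(a)>0$. Continue from $w$ with $X-\chi^a$, which has smaller norm and excess $\delta_v-\delta_w$. On reaching $v$, erase the closed subwalks. ∎

A pseudoflow is **extreme** if it is strictly cheaper than every other pseudoflow with the same excess. To exclude ties, we use lexicographic perturbation [3]. Costs may be vectors in $\mathbf R^3$, ordered lexicographically. They are **generic** if the last component of the cost of the $i$th edge is $3^i$.

**Observation 1.2.** *For generic costs, a cheapest pseudoflow with a given excess is extreme.*

**Proof.** Let $f$ and $f+C$ both be cheapest, with $C\neq0$. Choose an arc $a$ with $C(a)>0$. Lemma 1.1, applied to $C-\chi^a$, completes $a$ to a cycle $q$ which conforms to $C$. This cycle uses every edge at most twice, so $c(q)\ne0$. Hence, $f+\chi^q$ or $f+C-\chi^q$ is cheaper than $f$, a contradiction. ∎

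Fix an extreme pseudoflow $f$. A **$uv$-route** is a vector $X$ such that $f+X$ is a pseudoflow and $\partial X=\delta_v-\delta_u$. A $uv$-path is **valid** if it conforms to a $uv$-route.

If $p$ is such a path for the route $X$, then $\chi^p$ is a route, and $f+X-\chi^p$ is a pseudoflow with the same excess as $f$. Thus, $c(p)<c(X)$ unless $\chi^p=X$. It follows that a shortest (that is, cheapest) route exists whenever a route exists, and that

**(S)** *a shortest $uv$-route equals $\chi^p$ for every $uv$-path $p$ which conforms to it.*

We call these paths **shortest paths**, and denote their cost by $d(u,v)$. If there is no route, $d(u,v):=\infty$.

## 2. THE END OF A SHORTEST PATH

An initial segment of a shortest path need not be shortest. As an example, take the zero flow, unit capacities, the arcs $tx'$, $x'z'$, $z'v$, $z'v'$ of cost 1, the arc $tv$ of cost 5, and their complements. The only valid $tx$-path is $(t,v,z,x)$, and it reaches both $v$ and $z$ too expensively. However, its last part $(v,z,x)$ is complementary to the last part of the shortest $tv'$-path $(t,x',z',v')$. We show that this is what always happens.

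Throughout this section, $f$ is extreme and $r$ is a fixed **root**, at which all routes and shortest paths start. We assume that

**(U)** *two shortest routes to the same node are equal if they agree on the edges at $r$.*

Put

$$d(v):=d(r,v),\qquad h(v):=d(v)+d(v').$$

A node $w$ of a shortest path $p$ is **tight** if $c(p[r,w])=d(w)$.

For the proofs only, we subdivide every arc by a **midpoint**. Both halves keep the bounds and the flow of the arc, and each gets half of its cost. Routes to the original nodes are not affected, and (U) will be used only for these nodes. If $X$ is a route to a midpoint, then $f+X$ carries one unit more on the entering half than on the leaving half. Therefore,

**(M)** *if $X$ is a route to a midpoint, and $a$ is either of the two arcs leaving this midpoint, then $X+\chi^a$ is a route.*

Given a threshold $\theta$, call a node $w$ **low** if $h(w)<\theta$. Join two low nodes if they are adjacent or complementary, and call the resulting components **classes**. An edge is **inside** a class if the ends of its arcs belong to this class.

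The classes are the threshold components by which Cygan, Gabow and Sankowski [4] recover blossoms from the weights of near-perfect matchings (see also [9]). The function $h$ corresponds to the tenacity of [15]. Our algorithm never computes a class.

**Lemma 2.1.** *Let $K$ be a class. Every shortest route to a node of $K$ can be turned into a shortest route to any other node of $K$ by changing it only on edges inside $K$.*

**Proof.** Let $u,v\in K$. Let $a$ be either the empty walk, with $v=u$, or an arc $uv$ which leaves a midpoint $u$. It suffices to pass from $u$ to $v'$ and back, since such moves connect all of $K$.

Let $X$ and $Y$ be any shortest routes to $u$ and $v'$. By Lemma 1.1, some $uv'$-walk $p$ conforms to $Y-X$. If $a$ conforms to $Y-X$, we let $p$ start with $a$. Then $X+\chi^p$ and $Y-\chi^p$ are routes to $v'$ and $u$. Their total cost is $c(X)+c(Y)$, so both are shortest. It remains to show that all nodes of $p$ are low.

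Let $q$ be a nonempty initial segment of $p$, ending at $w$. Then $X+\chi^q$ is a route to $w$. By the choice of $p$, the vector $Y-\chi^q+\chi^a$ lies coordinatewise between $Y$ and $X+\chi^a$, and the latter is a route by (M). So this vector is a route, and its excess shows that it leads to $w'$. Hence,

$$h(w)\le d(u)+c(a)+d(v')\le h(u)<\theta .$$

The second inequality is trivial if $a$ is empty. Otherwise, it follows from (M) for the arc $\bar a'=u'v'$, which has cost $-c(a)$. ∎

**Lemma 2.2.** *Let the midpoints $u$ and $x$ be consecutive tight nodes of a shortest path $p$. Write $p[u,x]=a\circ q$ with $a=uv$, and let $g=zx$ be the last arc of $q$. Then:*

*(a) $d(u')\le d(v')+c(a)$.*

*(b) Every shortest path to $v'$ has the form $R_1\circ R_2$, where $R_1$ is a shortest path to $x'$, the path $R_2$ starts with $g'$, and $\chi^{R_2}=\chi^q$.*

**Proof.** Since $x$ is tight and $z$ is not, we have $d(z)+c(g)<d(x)$. So every shortest route $X$ to $z$ **saturates** $g$, that is, $X+\chi^g$ is not a route. As $g$ lies on the valid path $p$, saturation implies $X(g)\ge1$. A path to $z$ cannot contain $g$, so a shortest one contains $g'$, and $d(x')$ is finite. By (M),

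$$d(z')\le d(x')+c(g). \tag{1}$$

Thus, $z$ is low for the threshold $\theta:=h(x)$. Let $K$ be its class. Since $x\notin K$, Lemma 2.1 shows that every shortest route to a node of $K$ saturates $g$.

Let $Z$ be any shortest route to $z'$. Then $Z-\chi^g$ is a route to $x'$, and it is shortest by (1). So $Z=\chi^A+\chi^g$ for a shortest path $A$ to $x'$. Since $Z(g)\ge1$, the path $A$ conforms to $Z$.

*The path $A$ misses $K$.* Otherwise, let $w$ be its first node in $K$, and turn $Z$ into a shortest route $X$ to $w$ by Lemma 2.1. The edges of $g$ and of $A[r,w]$ are not inside $K$, so $X$ agrees with $Z$ on them. Hence, $A[r,w]$ conforms to $X$, and $X=\chi^{A[r,w]}$ by (S). This contradicts $X(g)=Z(g)>\chi^A(g)\ge\chi^{A[r,w]}(g)$.

*All nodes of $p[v,z]$ lie in $K$.* We go backwards from $z$. Let $w$ be a node of $p$ such that every arc of $p[w,x]$ has an end in $K$. Then $A$ and $p[w,x]$ share no edge, and so

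$$\chi^A+\chi^{p[w,x]}\ \text{ is a route to } w'. \tag{2}$$

If $w$ is not tight, this gives $h(w)<c(p[r,w])+d(x')+c(p[w,x])=h(x)$, and $w\in K$. The claim follows, and (2) holds for $w=v$ and for $w=u$.

The shortest route $\chi^{p[r,u]}$ does not saturate $g$, so $u\notin K$. As $u$ is adjacent to $v\in K$, we conclude that $h(u)\ge h(x)$.

Now let $Y$ be any shortest route to $v'$. By Lemma 2.1, we may choose $Z$ so that it differs from $Y$ only inside $K$. Then the route $Y_1:=\chi^A+\chi^q$ also differs from $Y$ only inside $K$. By (2), $Y_1+\chi^a$ is a route to $u'$. The edge of $a$ is not inside $K$, so $Y+\chi^a$ is a route to $u'$ as well. This proves (a), and it gives

$$d(u)+c(a)+c(Y_1)=h(x)\le h(u)\le d(u)+c(a)+c(Y).$$

So $Y_1$ is shortest. Since $r$ lies on $A$, it is not in $K$, and (U) yields $Y=Y_1=\chi^A+\chi^q$.

Among the edges used by $Y$, only that of $g$ has exactly one end in $K$, and it is used once. A shortest path with vector $Y$ therefore runs through the edges of $A$, enters $K$ by $g'$, and stays in $K$. This proves (b). ∎

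We can now forget the midpoints.

**Corollary 2.3.** *In the undivided network, let $p$ be a shortest path to $x\ne r$, and let $u$ be its last tight node before $x$. Write $p[u,x]=a\circ q$ with $a=uv$. Then every shortest path to $v'$ ends with a segment whose vector is $\chi^q$.*

**Proof.** We may assume that $q$ is nonempty. Subdivide the network. By (M), the neighbors on $p$ of a tight original node are tight. So the tight nodes strictly between $u$ and $x$ are midpoints $x_1,\dots,x_k$, where $x_1$ belongs to $a$ and $x_k$ to the last arc of $q$. Let $a_i=x_iv_i$ be the arc of $p$ which leaves $x_i$. Then $v_1=v$ and $v_k=x$.

Let $i<k$, and let $R$ be a shortest path to $v_i'$. Split it at $x_{i+1}'$ as in Lemma 2.2(b). It must arrive at this midpoint by $a_{i+1}'$. Hence, $R$ is a path to $v_{i+1}'$ followed by a segment with the vector of $p[v_i,v_{i+1}]$.

If $i+1<k$, this path to $v_{i+1}'$ is again shortest, because its cost $d(x_{i+1}')-c(a_{i+1})$ is at most $d(v_{i+1}')$ by Lemma 2.2(a). The assertion follows by applying this step for $i=1,\dots,k-1$. ∎

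The closest results known to us are those of Izumi, Kitamura and Yamaguchi [12] on shortest alternating paths with unit lengths, and of Iwata and Yamaguchi [11] on group-labeled graphs with nonnegative lengths. Both describe shortest paths without explicit shrinking. Here, negative lengths must be allowed, since they arise after an augmentation.

## 3. CHANGING THE ROOT

Let the costs be generic, let $f$ be extreme, and suppose that $d(u,v)$ is finite for all nodes $u,v$. Assume that shortest $sv$-paths $P_v$ are known for one node $s$ and all nodes $v$. Given a node $t$, we compute shortest $tv$-paths $Q_v$ for all $v$.

Let $S$ be the set of nodes $v$ for which $Q_v$ is already known. A **stem** is either the empty path at $t$, or a walk $Q_u\circ a$ where $u\in S$ and $a$ is an arc leaving $u$. To a stem which ends at $v$, append an initial segment, possibly empty, of

$$(P_{v'})'\qquad\text{or, if } v'\in S,\text{ of}\qquad (Q_{v'})'.$$

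The resulting walk $W$, with end node $x$, is a **candidate** for $x$ if $f+\chi^W$ is a pseudoflow. Its **key** is $c(W)-c(P_x)$.

**Root Change:**

(1) Put $S:=\emptyset$.

(2) Among all candidates for nodes outside $S$, choose one with minimum key. Let it be $W$, with end node $x$.

(3) Let $Q_x$ be a $tx$-path which conforms to $\chi^W$, and add $x$ to $S$. If some node is not in $S$, go to Step (2).

Without the appended segments, this is Dijkstra's method with the old distances as potentials [6]. Walking backwards along a stored path is familiar from cardinality matching without shrinking [16]. The auxiliary root in the next proof is the device of parametric shortest path methods such as [2].

**Theorem 3.1.** *Under the assumptions above, Root Change finds shortest paths from $t$ to all nodes in $O(nm)$ steps.*

**Proof.** Put $\kappa(v):=d(t,v)-d(s,v)$. We show by induction that the paths $Q_u$, $u\in S$, are shortest, and that the nodes enter $S$ in order of nondecreasing $\kappa$. Let $\lambda$ be the minimum of $\kappa$ outside $S$. A candidate for $x\notin S$ has key at least $\kappa(x)\ge\lambda$. So it suffices to find such a candidate with key $\lambda$.

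Add new nodes $r,r'$, an arc $rs$ of cost $\lambda$, an arc $rt$ of cost $0$, and their complements. The new arcs have bounds $0$ and $1$ and carry no flow. Then $f$ is still extreme, and (U) holds by Observation 1.2. A route from $r$ to an old node $v$ uses exactly one of the new edges, so

$$d(v)=\min\{\lambda+d(s,v),\ d(t,v)\}.$$

Hence, the path

$$R_v:=\begin{cases}rt\circ Q_v&\text{if }v\in S,\\ rs\circ P_v&\text{if }v\notin S\end{cases}$$

is a shortest path from $r$ to $v$.

A node outside $S$ with $\kappa=\lambda$ is also reached by a shortest path which starts with $rt$. Cut this path at its first tight node $x$ outside $S\cup\{r\}$, and call the result $p$. Then $c(p)=d(x)=\lambda+c(P_x)$.

Let $u$ be the last tight node before $x$, and write $p[u,x]=a\circ q$ with $a=uv$. If $u=r$, then $v=t$, and we take the empty stem. Otherwise, $u\in S$, and $p[t,u]$ is a shortest $tu$-path. By Observation 1.2, it has the same vector as $Q_u$, and we take the stem $Q_u\circ a$. In both cases, the stem has the vector of $p[t,v]$.

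By Corollary 2.3, the path $R_{v'}$ ends with a segment whose vector is $\chi^q$. This segment contains no new arc, because $q$ contains none. Appending its complement to the stem gives a walk with the vector of $p[t,x]$. This walk is a candidate for $x$, and its key is $\lambda$.

As for the running time, there are $O(m)$ stems, and each is combined with at most two stored paths. We scan each combination once, as soon as its parts are known. It has at most $2n$ arcs. By keeping the cost, the flow change on each edge and the number of violated bounds, we evaluate all its initial segments in $O(n)$ steps. For every node, we record the best candidate so far. Steps (2) and (3) then take $O(n)$ steps each, by Lemma 1.1. ∎

An augmentation does not destroy the information just computed.

**Observation 3.2.** *For any node $w$, the pseudoflow $f^*:=f+\chi^{Q_w}$ is extreme. Shortest paths from $w$ to all nodes, with respect to $f^*$, can be obtained from the paths $Q_v$ in $O(n^2)$ steps.*

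**Proof.** Every $f+\chi^{Q_v}$ is cheapest for its excess, and hence extreme. This excess is $\partial f^*+\delta_v-\delta_w$. So $\chi^{Q_v}-\chi^{Q_w}$ is the shortest $wv$-route with respect to $f^*$. Apply Lemma 1.1 and (S). ∎

## 4. THE COMPLETE ALGORITHM

Now let $N$ have real costs and finite integer bounds. The following start-up is essentially that of [1] and [7]. We include its proof. An arc $a$ is **residual** for a vector $f$ if $f(a)$ can be increased within the bounds.

**Lemma 4.1.** *In $O(\mu(n,m)+nm)$ steps, one can either show that $N$ has no balanced circulation, or find a pseudoflow $f_0$, symmetric costs $\hat c$ and nodes $t_1,w_1,\dots,t_k,w_k$ with $k\le n/4$ such that*

*(a) $\hat c(f)=2c(f)$ for every balanced circulation $f$,*

*(b) $\hat c(a)\ge0$ for every arc $a$ which is residual for $f_0$,*

*(c) $-\partial f_0=\sum_{i=1}^k(\delta_{w_i}-\delta_{t_i})$.*

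**Proof.** Find an ordinary integral min-cost circulation $g$. If there is none, no balanced circulation exists. Otherwise, $f_0(a):=\frac12(g(a)+g(a'))$ defines a symmetric, half-integral circulation with the same objective value. Its residual network therefore has no negative cycle.

The Bellman–Ford method gives potentials $\pi$ with $c^\pi(a):=c(a)+\pi(u)-\pi(v)\ge0$ for every residual arc $a=uv$. The costs $\hat c(a):=c^\pi(a)+c^\pi(a')$ satisfy (a) and (b).

To round $f_0$, start at a node $v$ incident with a fractional edge. As long as possible, leave the current node by an arc $a$ of a fractional edge, and add $\frac12\chi^a$ to $f_0$. At a current node other than $v,v'$, the excess is not an integer, so the walk can be continued. Hence, it ends at $v$ or $v'$, and no fractional edge remains at these two nodes. The excess has changed by $0$ or by $-\delta_v$.

Repeat this until $f_0$ is integral, which takes $O(m)$ steps in total. No new residual arcs arise, so (b) is preserved. We obtain $-\partial f_0=\delta_{v_1}+\dots+\delta_{v_l}$ with $l\le n/2$.

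Summing the excess of an integral vector over one node from each complementary pair gives an even number. So $l=2k$ is even, and (c) holds with $t_i:=v_{2i-1}'$ and $w_i:=v_{2i}$. ∎

**Circulation Algorithm:**

(1) Apply Lemma 4.1. Let $N^*$ be the network of the arcs residual for $f_0$, with lower bounds $0$ and with the residual capacities as upper bounds.

(2) Add nodes $o,o'$ to $N^*$. Add **artificial** arcs $ov$ for all $v\ne o$, an artificial arc $o'o$, and their complements, all with bounds $0$ and $\infty$.

(3) Number the edges $e_1,e_2,\dots$, the artificial ones first. Give $e_i$ the cost $(1,0,3^i)$ if it is artificial, and $(0,\hat c(e_i),3^i)$ otherwise.

(4) Put $f:=0$ and $s:=o$. Let $P_o$ be empty, and let $P_v$ be the arc $ov$ for $v\ne o$.

(5) For $i=1,\dots,k$, run Root Change with $t:=t_i$, add $\chi^{Q_{w_i}}$ to $f$, put $s:=w_i$, and compute the new paths $P_v$ by Observation 3.2.

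(6) If $f$ uses an artificial edge, report that there is no balanced circulation. Otherwise, return $f_0$ augmented by $f$.

**Theorem 4.2.** *Let $N$ be a balanced flow network with integer bounds and real costs. The Circulation Algorithm finds a min-cost balanced circulation, or shows that none exists, in*

$$O(\mu(n,m)+n\rho(n,m))=O(\mu(n,m)+n^2m)$$

*steps, where $\rho(n,m)=O(nm)$ bounds one iteration of Step (5). Arithmetic operations, including those on the $O(m)$-bit integers from Step (3), count as single steps.*

**Proof.** The costs of Step (3) are generic, and they are positive by Lemma 4.1(b). So $f=0$ is extreme. The artificial arcs provide a route between any two nodes, whatever the current flow.

For $f=0$, a valid path from $o$ starts with an artificial arc. If it has a further arc, then it is more expensive than any single artificial arc, by the numbering in Step (3). So the paths of Step (4) are shortest.

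By Theorem 3.1 and Observation 3.2, every iteration ends with an extreme $f$ and with shortest paths from $s$. By Lemma 4.1(c), the final $f$ is the cheapest pseudoflow on $N^*$ with excess $-\partial f_0$.

The balanced circulations on $N$ are exactly the results of augmenting $f_0$ by those pseudoflows on $N^*$ which have this excess and avoid the artificial edges. The first cost component ensures that $f$ avoids the artificial edges if this is possible. In that case, the second component and Lemma 4.1(a) show that the returned circulation is optimal.

The network $N^*$ has $n+2$ nodes and $O(m)$ arcs. There are at most $n/4$ iterations, and each takes $O(nm)$ steps. ∎

All numbers which occur have polynomial size. So the algorithm is strongly polynomial if Lemma 4.1 uses a strongly polynomial solver such as Orlin's [13].

We mention two limits of the method. First, if operations are charged by the length of the operands, the tie-breaking integers cost an extra factor of up to $O(m)$, which the primal-dual algorithm does not pay. Our proof needs them for the uniqueness of shortest routes. Second, we obtain the bound $\rho(n,m)=O(nm)$ proved in [7], but not the faster searches which Goldberg and Karzanov [10] and Gabow [8] obtain with blossoms and more elaborate data structures.
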